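# Manifold Overfitting at the Global Optimum of VAE Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Wipf argued that a variational autoencoder (VAE) fits a low-dimensional data manifold at the expense of the distribution on it. Existing theorems show that wrong solutions can drive the cost to $-\infty$, but not that the cost prefers them. We prove that it does, for tanh decoders of any depth with unconstrained weights, infinite data and global optimization. If the manifold is traced by a generic network of the decoder's own size, the optimal VAE retains only the mean and covariance of the latent distribution. If the decoder grows without bound and its variance is learned, then on a generic smooth manifold of dimension at least two, *every* probability measure on the ambient space is a limit point of the optimal models. On a dense set of manifolds, sufficiently fast growth keeps all large optimal models near any prescribed wrong distribution. The same conclusions hold for exact maximum likelihood.

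**Keywords:** variational autoencoder, manifold overfitting, inconsistency

## 1. Introduction

Suppose that observations $x\in\mathbb R^d$ follow a measure $\mu_{gt}$ carried by a manifold of dimension $r<d$. A VAE (Kingma and Welling, 2014; Rezende et al., 2014) models them with a prior $p(z)=\mathcal N(0,I_\kappa)$, a decoder $\mathcal N(g(z),\gamma I_d)$ and an encoder $q(z|x)$. We assume $r\le\kappa<d$ throughout. The population cost is

$$
\mathcal L(g,q,\gamma)=\frac{R}{2\gamma}+\frac d2\log 2\pi\gamma+\mathbb E\,\mathbb{KL}[q(z|X)\,\|\,p(z)],\qquad R=\mathbb E|X-g(Z)|^2, \tag{1}
$$

where $X\sim\mu_{gt}$ and $Z\sim q(\cdot|X)$. The law $\bar q$ of $Z$ is the aggregated posterior. The *generated law* $\hat\mu$ is the distribution obtained by decoding a draw from the prior. If the encoder is unrestricted, minimizing (1) is exact maximum likelihood.

The basic question is whether minimizing (1) makes $\hat\mu$ close to $\mu_{gt}$. Dai and Wipf (2019) predicted that it does not. They reasoned that the cost behaves like $\frac{d-r}{2}\log\gamma$, so that any improvement in the fit to the manifold outweighs the fit to the density. This diagnosis led to their two-stage VAE, and the phenomenon has since been named *manifold overfitting* (Loaiza-Ganem et al., 2022).

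The rigorous evidence consists of sequences of models whose cost tends to $-\infty$ and whose limit is wrong (Koehler et al., 2022; Loaiza-Ganem et al., 2022). These sequences are not shown to minimize anything. For a given architecture the infimum of (1) is typically finite, and one could still hope that the best solutions approach $\mu_{gt}$ as the architecture grows. We show that this hope is false.

Section 2 treats a fixed architecture and computes the limit of the optimal generated law as $\gamma\to0$. Section 3 contains the main result, in which $\gamma$ is learned and the architecture grows. The data are then reconstructed perfectly in the limit, while the generated law comes arbitrarily close to every distribution on $\mathbb R^d$. Section 4 discusses two-stage training, earlier work and limitations. Proofs are in the appendices.

## 2. Optimal Solutions for a Fixed Architecture

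We first specify the models over which (1) is minimized.

**Definition 1.** An *architecture* is a list $\mathbf n=(n_1,\dots,n_L)$ of hidden widths, all larger than $r$. A *network* with this architecture maps an input $h^0$ to $u^{L+1}\in\mathbb R^d$ by

$$u^\ell=W_\ell h^{\ell-1}+b_\ell,\qquad h^\ell=\tanh u^\ell .$$

The weights and biases are unconstrained. A *decoder* is such a network with $\kappa$ inputs.

Logistic units give the same class of functions.

**Definition 2.** An *encoder family* is a set of distributions on $\mathbb R^\kappa$ that contains the diagonal Gaussians and is closed under dilations. An encoder is any measurable map from $\mathbb R^d$ into the family. The family is *full* if it consists of all Gaussians or of all distributions. A solution is *$\delta$-optimal* if its cost is within $\delta$ of the infimum. The infimum is over $(g,q)$ when $\gamma$ is fixed, and over $(g,q,\gamma)$ when $\gamma$ is learned.

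The first full family is the one analyzed by Dai and Wipf, and the second gives maximum likelihood. We write $f_\#\nu$ for the image of a measure $\nu$ under a map $f$. Convergence of measures is weak convergence, and $\operatorname{dist}$ is the Prokhorov metric.

**Theorem 1.** *Fix an architecture and a full encoder family. For Lebesgue-almost every network $f:\mathbb R^r\to\mathbb R^d$ with this architecture, the following holds. Let $T$ have a bounded density, supported in a compact set on which $Df$ has rank $r$, and let $\mu_{gt}$ be the law of $f(T)$. If $(g_j,q_j)$ is $\delta_j$-optimal at the fixed variance $\gamma_j$, and $\gamma_j,\delta_j\to0$, then*

$$\hat\mu_j\ \longrightarrow\ f_\#\,\mathcal N(\mathbb ET,\operatorname{Cov}T). \tag{2}$$

*The aggregated posteriors are tight. Each of their limit points has a density on $\mathbb R^\kappa$ and is carried onto the law of $T$ by an affine map.*

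Thus a deep nonlinear VAE behaves like probabilistic PCA (Tipping and Bishop, 1999) in the coordinates supplied by $f$. Clusters, gaps and all other features of the density beyond two moments are lost. The limiting aggregated posterior fills all $\kappa$ dimensions but is not Gaussian, which is the situation the two-stage VAE was designed for.

The mechanism is as follows. To compete for the $\log\gamma$ term, the decoder must trace the manifold exactly in the limit. Doing so uses every one of its units, and leaves only an affine change of the latent variable with which to fit the density.

## 3. Optimal Solutions as the Architecture Grows

One might blame Theorem 1 on a network that is too small. We therefore fix the data, let the network grow, and learn $\gamma$.

Let $\mathcal E$ be the space of smooth embeddings $F:[0,1]^r\to\mathbb R^d$ with the $C^\infty$ topology. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense. Let $\mathcal P_m$ be the set of probability densities on $[0,1]^r$ with $1/m\le\rho\le m$. The data measure is $\mu_{gt}=F_\#\rho$.

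**Theorem 2.** *Let $r\ge2$. Fix an encoder family and any sequence of architectures $\mathbf n^{(i)}$ whose last hidden width tends to infinity. There is a residual set of $F\in\mathcal E$ such that, for every $\rho\in\bigcup_m\mathcal P_m$, the infimum of (1) with learned $\gamma$ is finite for each $i$, and every sequence of $\frac1{100}$-optimal solutions has the following properties.*

1. *$\gamma_i\to0$ and $R_i\to0$.*
2. *If the encoder family is full, then every probability measure on $\mathbb R^d$ is the limit of a subsequence of $(\hat\mu_i)$.*
3. *For any encoder family, including the diagonal Gaussians, if each architecture has at least two hidden layers, then every point mass on $\mathbb R^d$ is the limit of a subsequence of $(\hat\mu_i)$.*

Part 1 says that the manifold is learned. Parts 2 and 3 say that the distribution is not. There is no sampling error here, and no local minimum. Approximation error is not the cause either, because these architectures contain decoders whose generated laws converge to $\mu_{gt}$. The objective passes over those decoders.

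The reason is that a generic manifold is, at infinitely many sizes, extraordinarily close to the image of one particular network. At those sizes the optimizer must adopt that network's parametrization, whatever distribution it produces.

Theorem 2 concerns subsequences, and in part 2 the true measure is one of the limit points. With fast enough growth, the failure can occur at every large size. Let $P_i$ be the number of parameters of a decoder with architecture $\mathbf n^{(i)}$.

**Theorem 3.** *Let $r\ge2$ and fix a full encoder family. Suppose the architectures have a common depth, and each hidden width of $\mathbf n^{(i+1)}$ exceeds the corresponding width of $\mathbf n^{(i)}$ by more than $P_i$. Fix a probability measure $\nu$ on $\mathbb R^d$, $\eta>0$ and $m\ge1$. For a dense set of $F\in\mathcal E$ there is an $i_0$ such that*

$$\operatorname{dist}(\hat\mu_i,\nu)<\eta$$

*for all $i\ge i_0$, all $\rho\in\mathcal P_m$ and all $\frac1{100}$-optimal solutions with learned $\gamma$.*

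With one hidden layer, it suffices to multiply the width by $\kappa+2d+3$ at each step.

## 4. Discussion

### 4.1 Two-Stage and Joint Training

By part 1 of Theorem 2, decoding samples from $\bar q_i$ gives laws that converge to $\mu_{gt}$. An exact second stage therefore repairs the very solutions that fail in parts 2 and 3.

Dai and Wipf also reported that extra layers do not help when trained jointly with the first stage, and suggested that these layers are diverted to fitting the manifold. Putting further tanh layers of width greater than $r$ in front of the decoder produces another architecture covered by Theorem 2. Hence no schedule of such additions restores consistency. We make no claim about a separately trained second stage of prescribed finite size.

### 4.2 Connections with Existing Analyses

The closest result is due to Loaiza-Ganem et al. (2022). For any smooth distribution on an analytic manifold, they construct densities that converge to it while diverging on the manifold, and they deduce that such sequences need not converge at all. Koehler et al. (2022) construct VAE solutions with cost tending to $-\infty$ and the wrong support, and note that these results do not compare rates of divergence. Our theorems concern all near-minimizers of a cost whose infimum is finite.

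Zheng et al. (2022) identify the leading term of the optimal cost and the number of active latent dimensions for Lipschitz models of otherwise unlimited capacity. Chae et al. (2023) prove convergence rates for likelihood-trained deep generators using noisy or perturbed data and a lower bound on the decoder variance. Neither safeguard is present here. The unbounded likelihood found by Mattei and Frellsen (2018) is a separate, finite-sample effect.

The form of Theorem 2 follows Freedman's (1965) theorem on the generic inconsistency of Bayes estimates. As a tool, we need to recover a network from its image. Recovery of tanh networks from input-output pairs goes back to Fefferman (1994); see also Vlačić and Bölcskei (2021) and Grohs and Trödler (2026). We borrow the comparison of poles from that line of work. To handle unobserved inputs we use the theorem of Ax (1971), with a dimension count of the kind used by Zilber (2005).

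### 4.3 Scope

The proofs use analytic properties of tanh and do not cover ReLU decoders. The width condition matters, since the layers preceding a bottleneck of width $r$ can reparametrize the image freely. Genericity in Theorem 2 is topological, and gives no estimate of the sizes at which a particular data set fails. Finally, the results describe the objective and not the path taken by a training algorithm.

## Appendix A. Results Used from the Literature

**(A1) Ax's theorem** (Ax, 1971). Let $y_1,\dots,y_s$ be analytic functions on a connected open subset of $\mathbb R^\kappa$, linearly independent over $\mathbb Q$ modulo constants. Writing $\operatorname{td}$ for transcendence degree over $\mathbb C$,

$$\operatorname{td}\mathbb C(y,e^y)\ge s+\operatorname{rank}(\partial y/\partial z).$$

A function algebraic over a field has its gradient in the span of the gradients of that field. Adjoining the coordinates therefore gives $\operatorname{td}\mathbb C(z,y,e^y)\ge s+\kappa$.

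**(A2) Definable sets** (van den Dries and Miller, 1994; van den Dries, 1998). "Definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. A network is definable jointly in its input and parameters. Definable sets admit analytic cell decompositions, and definable maps do not raise dimension. The frontier $\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$. A definable set of less than full dimension is null and nowhere dense.

**(A3) Limit sets** (Lion and Speissegger, 2004; van den Dries, 2005). A Hausdorff limit of compact sets of dimension at most $\kappa$, taken from one bounded definable family, is definable and has dimension at most $\kappa$.

**(A4) Approximation** (Hornik, 1991). Tanh networks with one hidden layer are dense in $C^p$ on compact sets for every $p$, and in $L^2$ of every finite measure. Earlier layers can transmit $r$ inputs using $\tanh(\lambda t)/\lambda\to t$ as $\lambda\to0$. So if the last hidden width tends to infinity, any such approximation on $\mathbb R^r$ is achieved by all sufficiently late architectures.

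**(A5) The Gibbs inequality.** $\mathbb E_q\chi\le\mathbb{KL}[q\|p]+\log\mathbb E_pe^\chi$.

## Appendix B. Networks That Share a Manifold

Let $f$ be a network with input $t=h^0\in\mathbb R^r$ and $N$ hidden units. Put $n_0=r$ and $n_{L+1}=d$. We write $u_v,h_v$ for the pre-activation and value of hidden unit $v$.

In Lemmas 1–3 the entries of $W_1,\dots,W_{L+1}$ are assumed algebraically independent over $\mathbb Q$, which holds almost everywhere. Consequently,

$$\text{if $Q$ is a rational $m\times n_\ell$ matrix of rank $m$, then any $c$ columns of $QW_\ell$ have rank $\min(m,c)$.} \tag{3}$$

In particular, every minor of every $W_\ell$ is nonzero.

**Lemma 1.** *The $r+N$ functions $t_1,\dots,t_r$ and $h_v$ are algebraically independent over $\mathbb C$.*

*Proof.* Assume this for $t,h^1,\dots,h^{\ell-1}$. By (3), the components of $u^1,\dots,u^\ell$ are linearly independent over $\mathbb Q$ modulo constants, and their Jacobian has rank $r$. By (A1), these functions and the $e^{2u_v}=(1+h_v)/(1-h_v)$ generate a field of transcendence degree at least $r+n_1+\dots+n_\ell$. That field lies in $\mathbb C(t,h^1,\dots,h^\ell)$, which completes the induction. ∎

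### B.1 Exact Agreement

**Lemma 2.** *Let $g$ be a decoder with the architecture of $f$. Suppose $g=f\circ k$ on a ball, where $k$ is an analytic submersion to $\mathbb R^r$. Then $k$ is affine. Up to permutations and sign changes of hidden units, $g$ has the same parameters as the network $f\circ k$. No other affine surjection $\tilde k$ satisfies $g=f\circ\tilde k$.*

*Proof.* Regard $t,u_v,h_v$ as functions of $z$ through $k$. Since $k$ is open, Lemma 1 still applies. Let $V$ and $V'$ be the $\mathbb Q$-spans, modulo constants, of the hidden pre-activations $u$ of $f$ and $u'$ of $g$. Thus $\dim V=N$.

*Step 1: $V\subset V'$, whatever the widths of $g$.* Let $\Lambda=\{\alpha\in\mathbb Q^N:\alpha\cdot u\in V'\}$ and $w=\dim\Lambda$. Let $\mathbb F=\mathbb C(t,h)$, and let $\mathbb F'$ be the algebraic closure of $\mathbb C(z,e^{2u'})$. The field $\mathbb F'$ contains all pre-activations and outputs of $g$, and $\operatorname{td}\mathbb F'\le\kappa+\dim V'$. By (A1),

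$$\operatorname{td}\mathbb F\mathbb F'\ge\kappa+\dim(V+V')=\kappa+\dim V'+N-w .$$

Let $\mathbb K$ be generated over $\mathbb C$ by the $d$ outputs and by $\alpha\cdot u$ and $e^{2\alpha\cdot u}$ for integer $\alpha\in\Lambda$. Then $\mathbb K\subset\mathbb F\cap\mathbb F'$, so $\mathbb F$ has transcendence degree at least $N-w$ over $\mathbb K$. Hence

$$\operatorname{td}\mathbb K\le r+w. \tag{4}$$

We now bound $\operatorname{td}\mathbb K$ from below by the rank of the differentials of its generators, treating $(t,h)$ as independent variables.

Take the vectors of $\Lambda$ that vanish above layer $\ell$, and let $\Lambda_\ell$ be their projection to layer $\ell$. Put $m_\ell=\dim\Lambda_\ell$ and $c_\ell=n_\ell-m_\ell$, so that $\sum_\ell m_\ell=w$. Choose a set $B_\ell$ of $m_\ell$ units onto which $\Lambda_\ell$ projects isomorphically. Then $\Lambda$ projects isomorphically onto the coordinates in $B=\bigcup B_\ell$. Let $(\alpha^b)_{b\in B}$ be the basis of $\Lambda$ corresponding to the unit vectors.

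The differential of a suitable power of $e^{2\alpha^b\cdot u}$ is proportional to

$$dh_b+\sum_{v\notin B}\alpha^b_v\,\frac{1-h_b^2}{1-h_v^2}\,dh_v .$$

At the point where $h=1$ on $B$ and $h=0$ elsewhere, these covectors equal $dh_b$. The other generators, namely the outputs and the $\alpha\cdot u$, are affine in $(t,h)$. Modulo the $dh_b$, their coefficient matrix is block triangular by layers, and (3) gives the ranks of the diagonal blocks. With $c_0=r$ and $m_{L+1}=d$, we obtain

$$\operatorname{td}\mathbb K\ge w+\sum_{\ell=0}^L\min(m_{\ell+1},c_\ell).$$

By (4) the sum is at most $r$. Suppose some $\ell$ has $c_\ell>m_{\ell+1}$, and take the largest one. If $\ell=L$, its term is $d>r$. Otherwise its term and the next add up to $m_{\ell+1}+c_{\ell+1}=n_{\ell+1}>r$. So no such $\ell$ exists, and the sum is $r+c_1+\dots+c_L$. It follows that $c_1=\dots=c_L=0$, that is, $V\subset V'$.

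*Step 2: $k$ is affine.* Since $g$ has $N$ units, $u'=Qu+\beta$ for an invertible rational matrix $Q$ and a real vector $\beta$. The first-layer pre-activations of $g$ are affine in $z$ and are functions of $k(z)$. Modulo constants, they therefore span a real space of dimension at most $r$.

Apply the layer filtration of Step 1 to the span of the corresponding $n_1$ rows of $Q$. This gives dimensions $m'_\ell$ with sum $n_1$, and by (3),

$$\sum_{\ell=1}^L\min(m'_\ell,n_{\ell-1})\le r.$$

All hidden widths exceed $r$, so this inequality becomes $\min(m_1',r)+n_1-m_1'\le r$. That forces $m_1'=n_1$. Thus the two first layers have the same span. In particular $W_1k(z)+b_1$ is affine in $z$, and so is $k$. By analyticity, $g=f\circ k$ everywhere.

*Step 3: the units match.* Each unit $a$ of $g$ has a nonzero outgoing weight, since otherwise deleting it would contradict Step 1. The pre-activation or output that it feeds is an affine function of $(z,h)$.

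Let $M$ be a common denominator of $Q$. The functions $z$ and $e^{2u_v/M}$ are algebraically independent, so this identity persists when $u$ is a free variable in $\mathbb C^N$ and $z=0$:

$$\sum_{a'}\lambda_{a'}\tanh(Q_{a'}\cdot u+\beta_{a'})=\text{const}+\sum_v\lambda'_v\tanh u_v,\qquad\lambda_a\ne0 .$$

Different terms on the same side have non-parallel polar hyperplanes. So the poles of term $a$ are exactly those of one $\tanh u_v$, which forces $u'_a=\pm u_v$. This matching is bijective because $Q$ is invertible. It matches first layers by Step 2. By Lemma 1 and induction, it matches all later layers and their parameters.

Finally, apply the result to the network $f\circ\tilde k$. It gives signed permutation matrices with $u^\ell\circ\tilde k=\Pi_\ell\,u^\ell\circ k$. Comparing outputs gives $W_{L+1}\Pi_L=W_{L+1}$, so $\Pi_L=I$. Then $W_L\Pi_{L-1}=W_L$, and so on down to $\Pi_1=I$. Hence $\tilde k=k$. ∎

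### B.2 Agreement to First Order

As $k$ ranges over affine maps $\mathbb R^\kappa\to\mathbb R^r$, the parameters of $f\circ k$ form an affine subspace $\mathcal O$ of the decoder parameter space.

**Lemma 3.** *Let $k$ be an affine surjection, and let $\dot g$ be the derivative of the decoder $f\circ k$ in a parameter direction $\omega$. If $\operatorname{rank}[Df(k(z))\mid\dot g(z)]\le r$ for all $z$, then $\omega$ is tangent to $\mathcal O$.*

*Proof.* Write $\omega=(\dot W_\ell,\dot b_\ell)_\ell$, $J_\ell=\partial u^\ell/\partial t$ and $D_\ell=\operatorname{diag}(1-(h_v^\ell)^2)$. Then

$$J_{\ell+1}=W_{\ell+1}D_\ell J_\ell,\qquad \dot u^{\ell+1}=W_{\ell+1}D_\ell\dot u^\ell+y,\qquad y=\dot W_{\ell+1}h^\ell+\dot b_{\ell+1}.$$

These are polynomials in $(z,h)$, which we treat as free variables by Lemma 1. Neither $J_\ell$ nor $\dot u^\ell$ involves $h^\ell$. By the Cauchy–Binet formula and induction, every $r\times r$ minor of every $J_\ell$ is a nonzero polynomial.

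Suppose $[J_{\ell+1}\mid\dot u^{\ell+1}]$ has rank at most $r$, and write $W=W_{\ell+1}$. For any set $I$ of $r+1$ rows, Cauchy–Binet gives

$$
\begin{aligned}
0={}&\sum_{|S|=r+1}\det W_{I,S}\,\det[J_\ell\mid\dot u^\ell]_S\prod_{v\in S}(1-h_v^2)\\
&+\sum_{|S|=r}\det[W_{I,S}\mid y_I]\,\det(J_\ell)_S\prod_{v\in S}(1-h_v^2).
\end{aligned}
$$

Only the first sum has terms of degree $2r+2$ in $h^\ell$. So all its coefficients vanish, and $[J_\ell\mid\dot u^\ell]$ has rank at most $r$.

In the second sum, $\det[W_{I,S}\mid y_I]$ is affine in $h^\ell$. Separating monomials by the parity of their exponents shows that each of these determinants vanishes. Thus $y_I$ lies in the span of any $r$ columns of an invertible $(r+1)\times(r+1)$ matrix, so $y_I=0$. Hence $\dot W_{\ell+1}=0$ and $\dot b_{\ell+1}=0$.

Descending from $\ell=L$, we reach $\dot W_1z+\dot b_1\in\operatorname{range}W_1$ for all $z$. This is tangency to $\mathcal O$. ∎

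### B.3 Limits with Unconstrained Weights

**Lemma 4.** *Almost every $f$ has the following property. If decoders $g_j$ with the architecture of $f$ converge pointwise on a ball to $f\circ k$, where $k$ is an analytic submersion, then their parameters are bounded.*

*Proof.* Let $f_\theta$, $\theta\in\mathbb R^{P_0}$, be the networks with $r$ inputs. Fix affinely independent $e_0,\dots,e_r\in\mathbb R^r$. On $\mathbb R^D$, with $D=P_0+rP_0$, define

$$\Psi(\theta,t_1,\dots,t_{P_0})=\big(f_\theta(e_0),\dots,f_\theta(e_r),f_\theta(t_1),\dots,f_\theta(t_{P_0})\big).$$

Let $Y$ be the set of finite limits of $\Psi$ along sequences tending to infinity. After identifying $\mathbb R^D$ with $(-1,1)^D$ through tanh, $Y$ is a projection of the frontier of the graph of $\Psi$. By (A2), $\dim Y<D$.

We claim that $\Psi$ is an immersion somewhere. Take $f$ with algebraically independent weights. By the proof of Lemma 3, $Df$ has rank $r$ on a dense open set. After translating the input, this set contains $e_0,\dots,e_r$.

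For $t$ in this set, the directions $\omega$ with $\dot f(t)\in\operatorname{range}Df(t)$ form a subspace. The intersection of all these subspaces is already attained by $P_0$ points, which we take as $t_1,\dots,t_{P_0}$. By Lemma 3 with $\kappa=r$, the parameter part of any vector in $\ker D\Psi$ is an infinitesimal affine reparametrization. So $\dot f=Df\cdot\xi$ for an affine vector field $\xi$. This field vanishes at $e_0,\dots,e_r$, so it is zero. The variations of the $t_a$ then vanish too, proving the claim.

By analyticity, $\Psi$ is an immersion almost everywhere, and so $\Psi^{-1}(Y)$ is null. Any $r+1$ affinely independent points can be moved to $e_0,\dots,e_r$ by an affine map, which is absorbed in the first layer. By this smooth change of variables and Fubini's theorem, almost every $f$ sends almost every $(P_0+r+1)$-tuple of inputs to a point outside $Y$.

Take such an $f$, and a point $z$ of the ball. Choose an $r$-plane through $z$ on which $k$ is a local diffeomorphism at $z$. Near $z$ in this plane, choose a tuple whose first $r+1$ points are affinely independent and whose image under $f\circ k$ is outside $Y$. Parametrize the plane so that those $r+1$ points are $e_0,\dots,e_r$.

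The restrictions of $g_j$ to the plane give values of $\Psi$ that converge to a point outside $Y$. So these restrictions have bounded parameters. This bounds all layers of $g_j$ after the first, and also the first-layer pre-activations at $z$. Since $z$ was arbitrary in the ball, the first layer is bounded too. ∎

We call $f$ *generic* if it has this property and algebraically independent weights.

**Lemma 5.** *Every sequence of decoders with a fixed architecture has a subsequence that converges locally uniformly, on an open set $O$ of full measure, to a map $g_\infty:O\to[-\infty,\infty]^d$. The set where $g_\infty$ is finite is open, and $g_\infty$ is analytic there.*

*Proof.* Identify $[-\infty,\infty]$ with $[-1,1]$ through tanh. Along a subsequence, the closures of the graphs have a Hausdorff limit $\Gamma$. By (A3) it is definable of dimension at most $\kappa$. Take an analytic cell decomposition adapted to $\Gamma$, and let $O$ be the union of the open cells of the latent space.

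Over each such cell, $\Gamma$ is a finite union of disjoint analytic graphs. Over a closed ball in the cell, the graph of $g_j$ is connected, so for large $j$ it is uniformly close to just one of them. Every point of $\Gamma$ is approached by the graphs of $g_j$. Hence there is only one graph over the cell, and the convergence is uniform on the ball. ∎

## Appendix C. Proof of Theorem 1

We prove a stronger statement, which allows the data to lie slightly off the image of $f$.

**Proposition 1.** *Let $f$ be generic, with $Df$ of rank $r$ on a compact set $K$. Let $T_j\in K$ have uniformly bounded densities, and let the data satisfy $|X_j-f(T_j)|\le C\sqrt{\gamma_j}$ almost surely, where $\gamma_j\to0$. Let $(g_j,q_j)$ be $\delta$-optimal at variance $\gamma_j$, where $\delta\le\frac1{100}$.*

*Along a subsequence, $g_j\to f\circ k$ locally uniformly for an affine surjection $k(z)=Az+a$, and $(T_j,Z_j)\to(T,Z)$ in law. The variable $Z$ has a density, and*

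$$T=k(Z),\qquad \mathbb E|Z|^2\le2\kappa,\qquad \hat\mu_j\to f_\#\mathcal N(a,AA^\top).$$

*If the encoder family is full, then also $|\mathbb EZ|\le2\sqrt\delta$ and $\|\operatorname{Cov}Z-I\|_{\rm op}\le4\sqrt\delta$.*

Below, $C$ denotes constants that do not depend on $j$.

### C.1 Bounds on the Cost

Suppose $|X-f(T)|\le\varepsilon$. An immersion is bi-Lipschitz on each of finitely many sets covering $K$. So $\mathbb P(|X-y|\le s)\le C(s+\varepsilon)^r$ for all $y$ and $s$, and integration gives

$$\sup_y\mathbb E\,e^{-|X-y|^2/4\gamma}\le C(\gamma+\varepsilon^2)^{r/2}. \tag{5}$$

The last term of (1) equals $I(X;Z)+\mathbb{KL}[\bar q\|p]$, where $I$ is mutual information. Apply (A5) to $I(X;Z)$ with $\chi=-|x-g(z)|^2/4\gamma$, and use (5). For every solution,

$$\mathcal L\ge\frac d2\log\gamma-\frac r2\log(\gamma+\varepsilon^2)+\frac R{4\gamma}+\mathbb{KL}[\bar q\|p]-C. \tag{6}$$

This bound holds for any smooth immersion $f$, whether or not it is a network.

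For an upper bound, let $t(x)$ be a measurable minimizer of $|x-f(t)|$ over $K$. Use the decoder $f(z_1,\dots,z_r)$ and the encoder $\mathcal N((t(x),0),\operatorname{diag}(\gamma I_r,I_{\kappa-r}))$. Since $f$ is globally Lipschitz, for $\gamma\le1$,

$$\inf_{g,q}\mathcal L\le\frac{d-r}2\log\gamma+\frac{\varepsilon^2}\gamma+C. \tag{7}$$

In the setting of the proposition, (6) and (7) give

$$R_j\le C\gamma_j,\qquad\mathbb{KL}[\bar q_j\|p]\le C. \tag{8}$$

### C.2 Identifying the Limiting Decoder

By (8), the laws of $Z_j$ are tight and their limits have densities. Pass to a subsequence along which $(T_j,Z_j)\to(T,Z)$ and Lemma 5 applies. Then $T$ also has a density, and $g_\infty(Z)=f(T)$ almost surely.

Take $(t_0,z_0)\in K\times O$ with $g_\infty(z_0)=f(t_0)$. There is an analytic map $\pi$, defined near $f(t_0)$, with $\pi(f(t))=t$ on a ball $U'$ around $t_0$. Let $U$ be a ball around $z_0$ on which $k_U=\pi\circ g_\infty$ is defined. On the event $(T,Z)\in U'\times U$ we have $T=k_U(Z)$. Countably many of these boxes cover all such pairs.

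Consider a box of positive probability. The identity $g_\infty=f\circ k_U$ holds on a set of positive measure, and hence throughout $U$. The map $k_U$ has rank $r$ somewhere, because otherwise its image would be null by Sard's theorem.

Lemma 4 now shows that the parameters $\theta_j$ of $g_j$ are bounded. Along a subsequence they converge, so $g_\infty$ is a decoder. By Lemma 2, $g_\infty=f\circ k$ for a unique affine surjection $k$, and $k_U=k$ for every box of positive probability. Therefore $T=k(Z)$ almost surely. The limit of $\hat\mu_j$ follows from $g_j\to f\circ k$ and $\gamma_j\to0$.

Put $s_j=\mathbb E|Z_j|^2/\kappa$. Dilating the codes by $s_j^{-1/2}$, and undoing the dilation in the first decoder layer, lowers the cost by $\frac\kappa2(s_j-1-\log s_j)$. This is at most $\delta$, so $s_j\le2$. Hence $\mathbb E|Z|^2\le2\kappa$.

### C.3 The Rate of Convergence

After relabeling units and changing signs, $\theta_j$ converges to the parameters of $f\circ k$. Let $f\circ k_j$ correspond to the orthogonal projection of $\theta_j$ onto $\mathcal O$, and let $\zeta_j$ be the distance to $\mathcal O$. We claim that $\zeta_j=O(\sqrt{\gamma_j})$.

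If not, pass to a subsequence with $\zeta_j/\sqrt{\gamma_j}\to\infty$ along which the unit normal directions converge to some $\omega$. Let $\dot g$ be the derivative in that direction. By (8) and Taylor's formula,

$$f(T_j)-f(k_j(Z_j))=\zeta_j\big(\dot g(Z_j)+o_P(1)\big).$$

We know that $T_j-k_j(Z_j)\to0$ in probability, and that $Df$ is uniformly injective on $K$. It follows that $T_j-k_j(Z_j)=O_P(\zeta_j)$. Dividing by $\zeta_j$ and passing to the limit gives $\dot g(Z)\in\operatorname{range}Df(k(Z))$ almost surely.

Since $Z$ has a density, analyticity gives the hypothesis of Lemma 3. The unit vector $\omega$ is then both tangent and normal to $\mathcal O$, a contradiction.

On bounded parameter sets, the parameter derivatives of a decoder are $O(1+|z|)$. Hence, for all $z$,

$$|g_j(z)-f(k_j(z))|\le C\sqrt{\gamma_j}\,(1+|z|). \tag{9}$$

### C.4 Matching the Moments

Assume now that the encoder family is full. We first control the escape of second moments to infinity. Define the normalized cost of encoding $x$ by a distribution $q$ as

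$$\ell_j(x,q)=\mathbb E_q\frac{|x-g_j(z)|^2}{2\gamma_j}+\frac r2\log2\pi\gamma_j+\mathbb{KL}[q\|p].$$

Consider the Gaussian centered at the shortest solution of $k_j(z)=t(x)$, with variance $1$ on the kernel of the linear part of $k_j$ and variance $\gamma_j$ on its orthogonal complement. By (9), it has $\ell_j\le C_0$ for almost every data point, with $C_0$ independent of $j$. For $M\ge0$ put

$$w_{j,M}(x)=(2\pi\gamma_j)^{-r/2}\int_{|z|\ge M}\exp\Big(\frac{|z|^2}4-\frac{|x-g_j(z)|^2}{2\gamma_j}\Big)p(z)\,dz .$$

By (5), $\mathbb Ew_{j,M}(X_j)\le C\int_{|z|\ge M}e^{|z|^2/4}p(z)\,dz$. This is finite and tends to zero as $M\to\infty$. We claim that

$$\lim_{M\to\infty}\limsup_j\ \mathbb E\big[|Z_j|^2\mathbf 1_{|Z_j|\ge M}\big]\le4\delta. \tag{10}$$

*Unrestricted encoders.* The exact posterior minimizes $\ell_j(x,\cdot)$, and the minimum is at most $C_0$. The average divergence of $q_j$ from this posterior is at most $\delta$. Apply (A5), relative to the posterior, with $\chi=\frac14|z|^2\mathbf 1_{|z|\ge M}$. This bounds the expectation in (10) by $4\delta+4\,\mathbb E\log(1+e^{C_0}w_{j,M}(X_j))$, which proves the claim.

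*Gaussian encoders.* We may replace $q_j(\cdot|x)$ by the Gaussian above wherever that lowers the cost. So $\mathbb E(\ell_j-C_0)_+\le\delta$, where $\ell_j$ is evaluated at $q_j$. By (A5), the conditional second moment $\sigma_j(x)=\mathbb E[|Z_j|^2\mid X_j=x]$ satisfies

$$\sigma_j\le4(\ell_j-C_0)_++4C_0+4\log^+w_{j,0}.$$

The last two terms are bounded in $L^2$, and $\mathbb P(\sigma_j>\sqrt M)\le2\kappa/\sqrt M$. So the event $\sigma_j>\sqrt M$ contributes at most $4\delta+CM^{-1/4}$ to the expectation in (10). The conditional fourth moment of a Gaussian is at most $3\sigma_j^2$, so the complementary event contributes at most $3/M$. This proves (10) in the second case.

Let $\bar z_j$ and $S_j$ be the mean and covariance of $Z_j$. Replace the codes by $S_j^{-1/2}(z-\bar z_j)$, and undo this map in the first decoder layer. The reconstruction error is unchanged, and the cost falls by

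$$\tfrac12\big(|\bar z_j|^2+\operatorname{tr}S_j-\kappa-\log\det S_j\big).$$

This is at most $\delta$, so $|\bar z_j|\le2\sqrt\delta$ and $\|S_j-I\|_{\rm op}\le3\sqrt\delta$. The means converge to $\mathbb EZ$. By (10), at most $4\delta\le\sqrt\delta$ of covariance is lost in the limit. This proves Proposition 1. ∎

For Theorem 1, apply this argument to an arbitrary subsequence, with $T_j=T$ and $X_j=f(T)$. Since $\delta_j\to0$, the moment bounds hold for every $\delta>0$. Thus $\mathbb EZ=0$ and $\operatorname{Cov}Z=I$, which gives $a=\mathbb ET$ and $AA^\top=\operatorname{Cov}T$. Every subsequence therefore has a further subsequence with the stated limits. ∎

## Appendix D. Proof of Theorem 2

### D.1 Controlling the Learned Variance

A $\kappa$-dimensional image might fit the data much better than $f$ does. We rule this out by perturbing $f$ in a direction that no decoder can follow.

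Let $f$ be generic, with $Df$ of rank $r$ on a compact set $K$ with nonempty interior. Let $\mathcal D$ be the set of densities on $K$ lying between two fixed positive constants. This set is weakly closed. Let $\mathcal G$ be any set of Gaussians containing every $\mathcal N(a,AA^\top)$ that can arise in Proposition 1, with $\delta=\frac1{100}$, when the $T_j$ have densities in $\mathcal D$. Let $P$ be the number of decoder parameters, and put $s=P+1$.

**Lemma 6.** *There are distinct $t_1,\dots,t_s\in K$, vectors $v_1,\dots,v_s\in\mathbb R^d$ and $c>0$ with the following property. Let $\psi$ be continuous with $\psi(t_b)=v_b$ for all $b$, let $\eta>0$, and let $\varepsilon>0$ be sufficiently small. Suppose $X=G(T)$, where $T$ has a density in $\mathcal D$ and $G$ is continuous with*

$$\sup_K|G-f-\varepsilon\psi|<c\varepsilon. \tag{11}$$

*Then the infimum of (1) with learned $\gamma$ is finite, and every $\frac1{100}$-optimal solution satisfies $\operatorname{dist}(\hat\mu,f_\#\mathsf N)<\eta$ for some $\mathsf N\in\mathcal G$.*

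*Proof.* Let $S\subset\mathbb R^{sd}$ be the set of all tuples $(g(z_1),\dots,g(z_s))$, over all decoders and inputs. It is definable, and $\dim S\le P+s\kappa\le sd-1$. The set

$$\Sigma=\{(t,v,\varepsilon)\in\mathbb R^{sr}\times\mathbb R^{sd}\times(0,\infty):(f(t_b)+\varepsilon v_b)_b\in S\}$$

therefore has dimension at most $sr+sd$. By (A2), its closure meets the hyperplane $\varepsilon=0$ in a nowhere dense subset of that hyperplane.

Choose $(t,v,0)\notin\overline\Sigma$ with the $t_b$ distinct and interior to $K$. There is a $c>0$ such that $(t',v',\varepsilon)\notin\Sigma$ whenever $\varepsilon<c$ and, for all $b$, $|t'_b-t_b|<c$ and $|v'_b-v_b|<3c$. Let $U_b\subset K$ be a ball around $t_b$, of radius less than $c$, on which $|\psi-v_b|<c$.

Fix a decoder $g$. If every $U_b$ contained a point $t'_b$ with $G(t'_b)$ at distance less than $c\varepsilon$ from $g(\mathbb R^\kappa)$, then (11) would produce a forbidden point of $\Sigma$. So the distance is at least $c\varepsilon$ throughout some $U_b$. Hence every solution satisfies

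$$R\ge c'\varepsilon^2,$$

with $c'>0$ independent of $\varepsilon$, $G$ and the density. By (6), the infimum is finite.

We also have $|X-f(T)|\le C\varepsilon$. So (7), with $\gamma=\varepsilon^2$, bounds the infimum by $(d-r)\log\varepsilon+C$. For a near-optimal solution, (6) then shows that $y=\gamma/\varepsilon^2$ satisfies

$$\frac d2\log y-\frac r2\log(y+C)+\frac{c'}{4y}\le C.$$

Since $d>r$, the ratio $y$ is bounded above and away from zero.

If the conclusion failed along a sequence $\varepsilon_j\to0$, Proposition 1 would therefore apply to the offending solutions. A subsequence of their generated laws would converge to $f_\#\mathsf N$ with $\mathsf N\in\mathcal G$, a contradiction. ∎

### D.2 A Parametrization That Generates a Prescribed Law

Fix $F_0\in\mathcal E$, a target $\nu$, an integer $m$ and $\eta>0$. For part 3, take $\nu$ to be a point mass. Consider the diffeomorphism of $\mathbb R^r$ given by

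$$\varphi(t)=(t_1,\ t_1^2+\tau t_2,\ \dots,\ t_1^r+\tau t_r),\qquad \tau>0,$$

and put $K=\varphi([0,1]^r)$. Its Jacobian is the constant $\tau^{r-1}$. Let $\mathcal D=\{\varphi_\#\rho:\rho\in\mathcal P_m\}$.

The functions $1,t_1,\dots,t_1^r$ are linearly independent. So for small $\tau$, the laws in $\mathcal D$ have bounded means and covariances between two positive multiples of $I$, with bounds independent of $\tau$. In Proposition 1 we have $\operatorname{Cov}T=A\operatorname{Cov}(Z)A^\top$ and $\mathbb ET=a+A\,\mathbb EZ$. We can therefore choose $\mathcal G$ independently of $\tau$, $f$ and the architecture:

- For part 2, it is a compact set of nondegenerate Gaussians.
- For part 3, it is the set of all Gaussians whose covariance is at least a fixed positive multiple of $I$.

In both cases the densities in $\mathcal G$ are uniformly bounded. Since $r\ge2$, the volume of $K$ tends to zero with $\tau$. Fix $\tau$ so small that $K$ has a bounded open neighborhood $K'$ with $\mathsf N(K')<\eta$ for all $\mathsf N\in\mathcal G$.

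*Part 2.* Choose a smooth $1$-periodic curve $\chi:\mathbb R\to\mathbb R^d$ that maps the uniform law on $[0,1]$ to within $\eta$ of $\nu$. To do so, approximate $\nu$ by finitely many atoms and let $\chi$ rest at each for the appropriate time. Choose $\lambda$ so large that, under every $\mathsf N\in\mathcal G$, the law of $\lambda t_1\bmod1$ is within $\eta$ of uniform in total variation.

Let $H:\mathbb R^r\to\mathbb R^d$ be smooth, equal to $F_0\circ\varphi^{-1}$ on $K$ and to $\chi(\lambda t_1)$ outside $K'$. Then $\operatorname{dist}(H_\#\mathsf N,\nu)\le3\eta$ on $\mathcal G$. Let $\mathcal B\supset K$ be a closed ball with $\mathsf N(\mathcal B)>1-\eta$ on $\mathcal G$. Every $f$ with $\sup_{\mathcal B}|f-H|<\eta$ satisfies

$$\operatorname{dist}(f_\#\mathsf N,\nu)\le4\eta\qquad\text{for all }\mathsf N\in\mathcal G. \tag{12}$$

Generic parameters are dense. So by (A4), for any given neighborhood of $F_0$ in $\mathcal E$, every sufficiently late architecture contains a generic $f$ that satisfies (12) and has $f\circ\varphi$ in that neighborhood.

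*Part 3.* Use the same construction with $\chi$ constant. Then $H$ is constant outside a compact set, so $H\circ\operatorname{artanh}$ extends smoothly to $[-1,1]^r$. Let $r$ first-layer units compute $\tanh t$, and let the remaining layers approximate $H\circ\operatorname{artanh}$ in $C^p$ on this cube. The resulting network is within $\eta$ of $H$ on all of $\mathbb R^r$.

This remains true after a small change of parameters. Indeed, the first-layer values are bounded, and $H(Wt+b)\to H(t)$ uniformly as $(W,b)\to(I,0)$. So we again obtain a generic $f$ that satisfies (12) and has $f\circ\varphi$ in the given neighborhood.

### D.3 The Category Argument

Let $\mathcal U(\nu,m)$ be the set of $F\in\mathcal E$ for which some $i\ge m$ has the following property: for every $\rho\in\mathcal P_m$, the infimum for architecture $\mathbf n^{(i)}$ is finite, and every $\frac1{100}$-optimal solution has $\operatorname{dist}(\hat\mu,\nu)<1/m$.

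We show that the interior of this set is dense. Given a neighborhood of $F_0$, take $\eta=1/(6m)$ and choose $i\ge m$ and $f$ as in D.2. Since $f\circ\varphi$ is an embedding, $Df$ has rank $r$ on $K$. Apply Lemma 6 with a smooth $\psi$.

For small $\varepsilon$, the embedding $(f+\varepsilon\psi)\circ\varphi$ lies in the given neighborhood. Condition (11), with $G=F\circ\varphi^{-1}$, defines an open set of $F$ around it. By Lemma 6 and (12), this open set lies in $\mathcal U(\nu,m)$.

Intersect over all $m$ and a countable dense set of targets $\nu$. The intersection is residual. For $F$ in it and $\rho\in\bigcup_m\mathcal P_m$, each of these targets is a limit point of $(\hat\mu_i)$. The set of limit points is closed, so parts 2 and 3 follow.

To make every infimum finite, fix for each architecture $s$ distinct interior points $t_b$ of the cube. Require $(F(t_b))_b\notin\overline S$, with $S$ as in Lemma 6. This is an open dense condition. As in that lemma, it bounds $R$ away from zero for each $\rho$. Then (6), applied to $F$ with $\varepsilon=0$, bounds the cost from below.

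For part 1, extend $F$ to a compactly supported smooth map on $\mathbb R^r$. The computation giving (7) applies to this map. By the $L^2$ approximation in (A4), the optimal costs have limit superior at most $\frac{d-r}2\log\gamma+C$ for every $\gamma\le1$. So they tend to $-\infty$. By (6),

$$\frac{d-r}2\log\gamma_i+\frac{R_i}{4\gamma_i}\to-\infty .$$

Hence $\gamma_i\to0$, and eventually $R_i\le2(d-r)\gamma_i\log(1/\gamma_i)\to0$. ∎

## Appendix E. Proof of Theorem 3

It suffices to prove the bound with $5\eta$ in place of $\eta$. Given a neighborhood of $F_0\in\mathcal E$, choose $\varphi$, $H$, $\mathcal B$, an index $i_0$ and a generic $f_{i_0}$ as in part 2 of D.2. There are $p\ge1$ and $\beta_{i_0}>0$ such that every smooth $f$ within $2\beta_{i_0}$ of $f_{i_0}$ in $C^p(\mathcal B)$ satisfies $\sup_{\mathcal B}|f-H|<\eta$ and has $f\circ\varphi$ in that neighborhood.

Suppose we have chosen $\beta_i$ and a generic $f_i$ with architecture $\mathbf n^{(i)}$. Lemma 6 supplies $P_i+1$ points, their prescribed values and a constant $c_i$.

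These values are interpolated by a tanh network $\psi_i$ of the same depth, with at most $P_i+1$ units per layer. To see this, take a linear functional that separates the points, and pass it through one unit in each layer before the last. In the last layer, place steep tanh steps between its consecutive values. Together with the constant function, these steps give an invertible interpolation matrix.

By the growth assumption, $f_i+\varepsilon\psi_i$ is a network with architecture $\mathbf n^{(i+1)}$. Choose $\varepsilon_i$ small enough for Lemma 6 and for $\varepsilon_i\|\psi_i\|_{C^{p+i}(\mathcal B)}<\beta_i$. Then choose a generic $f_{i+1}$ so close to $f_i+\varepsilon_i\psi_i$ that

$$\|f_{i+1}-f_i\|_{C^{p+i}(\mathcal B)}<\beta_i,\qquad\sup_K|f_{i+1}-f_i-\varepsilon_i\psi_i|<\tfrac12c_i\varepsilon_i .$$

Put $\beta_{i+1}=\min(\beta_i/2,\ c_i\varepsilon_i/4)$ and continue.

The $f_i$ converge in $C^\infty(\mathcal B)$ to a map $G$, and $F=G\circ\varphi$ lies in the given neighborhood. For every $i\ge i_0$,

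$$\sup_K|G-f_i-\varepsilon_i\psi_i|<\tfrac12c_i\varepsilon_i+2\beta_{i+1}\le c_i\varepsilon_i .$$

So Lemma 6 applies at every $i\ge i_0$. Each $f_i$ satisfies (12), and therefore $\operatorname{dist}(\hat\mu_i,\nu)<5\eta$. ∎

## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- M. Chae, D. Kim, Y. Kim and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR* 24, 2023.
- B. Dai and D. Wipf. Diagnosing and enhancing VAE models. arXiv:1903.05789, 2019.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures, Proceedings of the RAAG Summer School Lisbon 2003*, 2005.
- L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85, 1994.
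- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 1994.
- D. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36, 1965.
- P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
- D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- F. Koehler, V. Mehta, C. Zhou and A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. *ICLR*, 2022.
- J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Mathematica* 10, 2004.
- G. Loaiza-Ganem, B. Ross, J. Cresswell and A. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.
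- P.-A. Mattei and J. Frellsen. Leveraging the exact likelihood of deep latent variable models. *NeurIPS*, 2018.
- D. Rezende, S. Mohamed and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.
- M. Tipping and C. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B* 61, 1999.
- V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 2021.
- Y. Zheng, T. He, Y. Qiu and D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.
- B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic* 132, 2005.
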